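# False atoms in unsupervised variational Bayesian reconstruction with highly redundant dictionaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** The unsupervised algorithm of Fraysse and Rodet decomposes a signal on a redundant dictionary by optimizing a fully separable free energy. It learns the noise variance and the scale of a Student-t prior, so that only the number $\nu$ of degrees of freedom is left to the user. We determine how many false atoms the global optimum selects. We take $M$ observations, in Gaussian white noise, of a signal with $M^{o(1)}$ components of polynomially bounded amplitude. The dictionary has $N=M^{a+o(1)}$ independent uniform unit atoms, and $\rho=N/M\to\infty$. There are three regimes, separated by $2$ and $\nu_c=4a/(2a-1)$. For $\nu<2$, the number of false atoms is asymptotic to $\frac{2-\nu}{2+\nu}M$ and the noise estimate collapses. For $2\le\nu<\nu_c$, this number is $M\rho^{-(2\nu-4)/(4-\nu)+o(1)}$. For $\nu>\nu_c$, with probability tending to one there is no false atom and all sufficiently strong components are found. The last two regimes also hold for deterministic incoherent dictionaries of norm $O(\sqrt\rho)$.

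**keywords:** variational Bayesian methodology, Student-t prior, hyperparameter estimation, redundant dictionaries, phase transition

## 1. Introduction.

In many inverse problems a signal is described by a few atoms of a dictionary much larger than the data. The noise level and the number of atoms are rarely known, and hierarchical Bayesian models estimate them together with the signal. In large dimension the posterior is often replaced by a separable approximation.

Fraysse and Rodet [8, §4.3] follow this route with a Student-t prior, in the line of [4], and with Jeffreys priors on the noise precision and on the prior scale. Their approximation is separable in every scalar unknown. The shape parameter $\nu$ is not estimated. For a dictionary of redundancy $4.5$ they take $\nu=0.01$ in order to promote sparsity. They observe no false positives, and attribute this to the combination of a sparse prior with unsupervised estimation [8, §5.2]. This suggests the following question: *for which $\nu$ does the free energy itself reject the noise, and how many false atoms does it accept otherwise?*

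Existing results do not settle this. For the exact posterior in the normal means model, with a suitably chosen scale, very heavy tails are favorable [15]. Contraction rates for variational approximations are known for spike-and-slab priors [14], and for Student-t priors with $\nu>2$, a prescribed scale and a known noise variance [1]. Variational estimation of the prior is studied in [10], for coefficients drawn from that prior. Separating the auxiliary variables of a shrinkage prior can be harmful [11]. With a Gaussian prior, a diagonal covariance lowers the learned signal-to-noise ratio [9].

For classical sparse Bayesian learning, the noiseless global optimum is maximally sparse [20], but with noise the support is not recovered in general [22]. The recent work [21] describes regular stationary branches of that method when $N/M$ has a finite limit. To our knowledge, neither the number of false atoms nor a threshold for their absence is known for the separable Student-t approximation with both hyperparameters learned.

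We obtain both for random dictionaries whose redundancy tends to infinity and for very sparse signals. The answer reverses the usual advice: the tails must be light enough. The mechanism is the error of the separable approximation. Let $t$ be the ratio of the squared prior scale to the noise variance. Separability costs about $M(\rho t)^2$, and each of $k$ selected atoms costs $\nu\ln(1/t)$. Balancing these terms gives $t\approx\sqrt{kM}/N$. The resulting price per atom competes with the gain $2\ln(N/k)$ offered by the noise, as in the theory of minimal penalties [3]. For $\nu<2$ the price is too low even when $k$ is of order $M$. The optimal free energy is then attained, to leading order, by a greedy pursuit of the noise.

The first contribution, in Section 2, is a bound on the free energy valid for every dictionary with unit atoms. The second is to show that it is sharp. This is done for incoherent dictionaries and $\nu\ge2$ in Section 3. Section 4 treats $\nu<2$ for random dictionaries, and Section 5 concludes. Technical proofs are in the Appendix.

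## 2. The optimum of the separable free energy.

### 2.1. Preliminaries.

Let $H$ be an $M\times N$ matrix, $N>M\ge3$, whose columns $h_i$ have unit norm, and let $\rho=N/M$. The data are

$$y=Hx^0+\sigma b,\qquad b\sim\mathcal N(0,I_M),$$

where $x^0$ is deterministic and has $s\ge0$ nonzero entries. For fixed $\nu>0$, the model of [8, (4.15)] is

$$p(y,x,z,\gamma_b,\gamma_s)\propto\gamma_b^{\frac M2-1}e^{-\gamma_b\|y-Hx\|^2/2}\,\gamma_s^{\frac N2-1}\prod_{i=1}^Nz_i^{\frac{\nu-1}2}e^{-z_i(\nu+\gamma_sx_i^2)/2}.$$

One maximizes the negative free energy $\mathcal F(q)=\int q\ln(p/q)$ over densities separable in all the $x_i$, $z_i$, $\gamma_b$ and $\gamma_s$.

Fix the means $m_i$ and variances $v_i$ of the $x_i$. Fix also the means of the other variables, still denoted by $z_i,\gamma_b,\gamma_s$. By the maximum entropy principle, the best factors are Gaussian for the $x_i$ and Gamma, with shapes $\frac{\nu+1}2,\frac M2,\frac N2$, for the others. Up to a constant, $2\mathcal F$ then equals

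$$M\ln\gamma_b-\gamma_b\Big(\|y-Hm\|^2+\sum_iv_i\Big)+\sum_i\Big[\ln(\gamma_sz_iv_i)-\gamma_sz_i(m_i^2+v_i)-\nu\phi(z_i)\Big],$$

where $\phi(z)=z-1-\ln z\ge0$. Set $t=\gamma_b/\gamma_s$, $w_i=t/z_i$, $W=\mathrm{Diag}(w)$ and

$$R(w)=y^T(I+HWH^T)^{-1}y=\min_m\Big\{\|y-Hm\|^2+\sum_i\frac{m_i^2}{w_i}\Big\}.$$

In such expressions a zero weight forces the coefficient to be zero. For given $(t,z)$, the optimum is $v_i=(\gamma_b+\gamma_sz_i)^{-1}$ and

$$m=WH^Tr,\qquad r=(I+HWH^T)^{-1}y,\qquad\hat\sigma^2:=1/\gamma_b=R(w)/M.$$

It remains to minimize

$$J(t,z)=-\Delta(w)+\sum_i\ln(1+w_i)+\nu\sum_i\phi(z_i),\qquad\Delta(w)=M\ln\frac{\|\sigma b\|^2}{R(w)}.\tag{2.1}$$

The normalization by $\|\sigma b\|^2$ does not affect the minimizers. We allow $t=0$, which is the limit $\gamma_s\to\infty$ and gives $m=0$.

We say that atom $i$ is *selected* if $w_i>1$, that is, if its learned prior variance exceeds the learned noise variance. A selected atom is *false* if $x_i^0=0$. We write $A$ for the selected set, $k=|A|$, $\lambda=\rho t$ and $\hat J=\min J$.

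**Lemma 2.1.** *Almost surely, $J$ has a minimizer on $[0,\infty)\times(0,\infty)^N$. Every minimizer satisfies, for all $i$,*

$$\sum_jz_j=N,\qquad t\le\frac1{\rho-1},\qquad k\le2M,\tag{2.2}$$

$$w_i(h_i^Tr)^2=\hat\sigma^2\Big(\frac{w_i}{1+w_i}+\nu(1-z_i)\Big),\tag{2.3}$$

$$\nu\big(\ln(1/z_i)-1\big)\le(1+\nu)(1+w_i).\tag{2.4}$$

The proof is in Appendix 6.1. With $c_0=e^{3+2/\nu}$, inequality (2.4) gives

$$z_i\ge1/c_0\ \text{ for }i\notin A,\qquad(1+\nu)(1+w_i)\ge\nu\big(\ln(1/t)-1\big)\ \text{ for }i\in A.\tag{2.5}$$

By (2.3), as $\rho\to\infty$ the ratio $|m_i|/\hat\sigma$ therefore tends to $0$ outside $A$ and to infinity on $A$. Thus the selected set does not depend on the choice of the threshold $1$.

**Remark 1.** Existence depends on full separability. The exact posterior is improper, since the likelihood of $(\gamma_b,\gamma_s)$ has a positive limit as $\gamma_s\to\infty$. If the factor $q(x)$ is allowed a full covariance and $HH^T=\rho I$, then almost surely there is no optimum, whatever $\nu$ is. This is proved in Appendix 6.4.

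### 2.2. Statement of the main results.

We consider sequences of problems with $M\to\infty$.

**Hypothesis 1.** *We have $\rho\to\infty$ and $\ln N/\ln M\to a\in[1,\infty)$. Moreover $s\le M^{o(1)}$ and $\|x^0\|\le\sigma M^{O(1)}$.*

**Hypothesis 2.** *The operator norm satisfies $\|H\|^2=O(\rho)$. The coherence $\mu=\max_{i\ne j}|h_i^Th_j|$ satisfies $\mu=O(1/\ln N)$ and $s\mu\to0$.*

The norm condition holds for all tight frames, and the condition $\mu=O(1/\ln N)$ is that of [5]. Define

$$\nu_c=\frac{4a}{2a-1}\in(2,4],\qquad\beta=\frac{2\nu-4}{4-\nu}\ \ (2\le\nu<4),\qquad\theta_*=\ln\frac{2+\nu}{2\nu}\ \ (\nu<2).$$

In the following, "whp" means with probability tending to one, and random terms $o(1)$ tend to zero in probability. The positive constants $c,C$ depend only on $\nu$ and on the constants in the hypotheses. All statements hold for every global minimizer of $J$.

**Theorem 2.2.** *Assume Hypothesis 1. Let the atoms be independent, uniform on the unit sphere, and independent of $b$.*

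*(i) If $0<\nu<2$, then*

$$\frac kM=\frac{2-\nu}{2+\nu}+o(1),\qquad\frac{\hat\sigma}\sigma=\rho^{-\theta_*+o(1)}.$$

*(ii) If $2\le\nu<\nu_c$, then whp*

$$k=M\rho^{-\beta+o(1)},\qquad\ln\frac\sigma{\hat\sigma}=\rho^{-\beta/2+o(1)}.$$

*(iii) If $\nu>\nu_c$, then whp there is no false atom, every atom with $|x_i^0|\ge3\sigma\sqrt{\nu\ln N}$ is selected, and $|\hat\sigma/\sigma-1|\le M^{-1/2+o(1)}$.*

*Points (ii) and (iii) also hold for all deterministic dictionaries satisfying Hypotheses 1 and 2.*

In (i) and (ii) we have $s=o(k)$, so the same formulas count the false atoms. The next result needs no incoherence.

**Theorem 2.3.** *Assume Hypothesis 1, and let the dictionaries be arbitrary deterministic matrices with unit columns. Then whp:*

*(a) if $2\le\nu<\nu_c$, then $k\le CM\rho^{-\beta}$ and $|\ln(\sigma/\hat\sigma)|\le\rho^{-\beta/2+o(1)}$;*

*(b) if $\nu>\nu_c$, then $k\le Cs$ and $|\hat\sigma/\sigma-1|\le M^{-1/2+o(1)}$. In particular nothing is selected on pure noise.*

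**Remark 2.** These results concern the global optimum. We do not claim that the ascent algorithm of [8] reaches it. For $\nu=0.01$, point (i) gives about $0.99M$ false atoms. This does not contradict the experiment in [8], which runs a local ascent on a fixed coherent dictionary and counts only coefficients above a fixed threshold.

### 2.3. Proof of Theorem 2.3.

By scale equivariance we take $\sigma=1$ from now on. Then

$$\ln\hat\sigma^2=-\Delta(w)/M+O_P(M^{-1/2}).\tag{2.6}$$

The proof compares a lower bound on $\hat J$ with the value of $J$ at a test point. For $u\ge0$ and $p\in[0,1]^N$, define

$$\ell(u)=\ln^+u+4\ln(1+\ln^+u),\qquad\mathcal E(p)=\sum_ip_i\ln\frac{30Np_i}{\|p\|_1},$$

with $\mathcal E(0)=0$. The function $\mathcal E$ is subadditive over vectors with disjoint supports. Furthermore,

$$\mathcal E(p)\le\|p\|_1\ln\frac{30N}{\|p\|_1},\qquad\mathcal E(p)\le\|p\|_1\ln\frac{30N\|p\|_2^2}{\|p\|_1^2}\le C\sqrt N\|p\|_2.\tag{2.7}$$

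The second bound uses Jensen's inequality and $\ln v^2\le2v$.

**Lemma 2.4.** *There is a random variable $\Xi=O_P(1)$, uniformly in $H$ and $x^0$, with the following property. For all $w\in[0,\infty)^N$ and $\tau\ge0$, setting $u_i=(w_i-\tau)^+$ and $p_i=\min(1,2u_i)$,*

$$\Big(1-\frac1M\Big)\Delta(w)\le\frac M2\big(\rho\tau+\ln(1+\rho\tau)\big)+\sum_i\ell(u_i)+2\mathcal E(p)+\Xi.$$

The proof is in Appendix 6.2. At a minimizer, put

$$V^2=\sum_{i\notin A}(1/z_i-1)^2,\qquad Y=M\lambda^2+V^2+\sum_{i\in A}\ln w_i.$$

Terms carrying a factor $k$ are zero when $k=0$.

**Lemma 2.5.** *Under Hypothesis 1, for every $\nu>0$,*

$$\hat J\ge cY+k\Big[\nu\ln\frac1t-2\ln\frac Nk-C\Big]-O_P(1),\tag{2.8}$$

$$\hat J\ge cY+k\Psi(k)-O_P(1),\qquad\Psi(k)=(\nu-2)\ln\rho-\frac{4-\nu}2\ln\frac Mk-C,\tag{2.9}$$

$$\frac{M\lambda}2-\hat J\le\Delta(w)\le M\lambda+C\Big(Y+k\ln\frac Nk\Big)+O_P(1).\tag{2.10}$$

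*Proof.* For large $M$, (2.2) gives $t\le1/2$ and $\lambda\le2$. Apply Lemma 2.4 with $\tau=t$. On $A$ we have $p_i=1$. Outside $A$ we have $\ell(u_i)=0$ and $p_i\le2|w_i-t|$, with $\sum_{i\notin A}(w_i-t)^2=t^2V^2$. Use the first bound of (2.7) on $A$ and the second on its complement. Since $\ln N=o(M)$, we obtain

$$\Delta(w)\le\frac M2\big(\lambda+\ln(1+\lambda)\big)+\Big(1+\frac\nu2\Big)\sum_{i\in A}\ln w_i+k\Big(2\ln\frac Nk+C\Big)+Ct\sqrt N\,V+O_P(1).\tag{2.11}$$

As $Nt^2=M\lambda^2/\rho$, this gives the upper bound in (2.10). The lower bound follows from (2.1), because convexity and $\sum z_i=N$ give $\sum\ln(1+t/z_i)\ge N\ln(1+t)\ge M\lambda/2$.

We now bound the penalties in (2.1). An index $i\in A$ contributes at least $(1+\nu)\ln w_i+\nu\ln(1/t)-\nu$. Outside $A$ we use $\ln(1+w_i)\ge t-t^2-|w_i-t|$ and $\phi(z)\ge c(1/z-1)^2$, the latter being valid for $z\ge1/c_0$. These indices contribute at least

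$$M\lambda-Nt^2-k-t\sqrt N\,V+cV^2.$$

Subtract (2.11). On $[0,2]$ we have $\lambda-\ln(1+\lambda)\ge\lambda^2/6$. Moreover

$$Ct\sqrt N\,V\le\frac c2V^2+C'M\lambda^2/\rho.$$

As $\rho\to\infty$, this proves (2.8).

Finally, $\frac c2v-\frac\nu2\ln v$ is bounded below for $v>0$. Taking $v=M\lambda^2/k$ gives

$$\frac c2M\lambda^2+\nu k\ln\frac1\lambda\ge\frac\nu2k\ln\frac Mk-Ck,$$

and (2.9) follows. □

**Lemma 2.6.** *Assume Hypothesis 1. Let $\tau,\eta\in(0,1]$ and $d\in[0,\infty)^N$. Let $x$ be supported in the support of $d$, and put $\tilde r=b-Hx$. Then*

$$\begin{aligned}\hat J\le{}&M\ln\frac{\tilde r^T(I+\tau HH^T)^{-1}\tilde r+\sum_ix_i^2/d_i+\eta}{\|b\|^2}+N\tau\\&+(1+\nu)\sum_i\ln(1+d_i)+\nu\|d\|_0\ln\frac1\tau+Cs\ln\frac M{\tau\eta}.\end{aligned}$$

*Proof.* Let $d_i^0=\|x^0\|^2/\eta$ on the support of $x^0$, and $d_i^0=0$ elsewhere. Evaluate $J$ at $t=\tau$ and $w_i=\tau+d_i+d_i^0$. We have

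$$R(w)\le\tilde r^T(I+\tau HH^T)^{-1}\tilde r+\sum_i\frac{(x_i+x_i^0)^2}{d_i+d_i^0}.$$

By the Cauchy–Schwarz inequality, the last sum is at most $\sum x_i^2/d_i+\eta$. Put $D_i=\ln(1+d_i)+\ln(1+d_i^0)$. Then $\ln(1+w_i)\le\tau+D_i$. Also $\phi(\tau/w_i)$ is zero if $w_i=\tau$, and is at most $\ln(1/\tau)+D_i$ otherwise. Summing gives the claim. □

The choice $x=d=0$, $\tau=1/N$, $\eta=1$ yields

$$\hat J\le Cs\ln M+O_P(1).\tag{2.12}$$

*Proof of (a).* Here $\beta(a-1)<1$, so $k_*:=M\rho^{-\beta}\ge M^c$. Since $\Psi(k)=\frac{4-\nu}2\ln(k/k_*)-C$, we have $k\Psi(k)\ge k-Ck_*$. Then (2.9) and (2.12) give $Y+k\le Ck_*$ whp. By (2.10),

$$|\Delta(w)|\le C\sqrt{Mk_*}+Ck_*\ln\rho\quad\text{whp},$$

and (2.6) concludes.

*Proof of (b).* The function $\Psi$ is monotone. Both

$$\Psi(1)=\big((\nu-\nu_c)(a-\tfrac12)+o(1)\big)\ln M\qquad\text{and}\qquad\Psi(2M)=(\nu-2)\ln\rho+O(1)$$

tend to $+\infty$. So (2.9) and (2.12) give

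$$Y+k\le M^{o(1)}.\tag{2.13}$$

For such $k\ge1$ we have $\Psi(k)\ge c\ln M$. A second use of (2.9) gives $k\le Cs+o(1)$. Since $k$ and $s$ are integers, $k\le Cs$ whp. Finally, (2.10) gives $|\Delta(w)|\le M^{1/2+o(1)}$, and (2.6) concludes. □

## 3. Application to incoherent dictionaries.

We prove points (ii) and (iii) of Theorem 2.2 under Hypotheses 1 and 2. This covers random dictionaries, by conditioning on $H$. Indeed, write $h_i=g_i/\|g_i\|$ with $g_i$ standard Gaussian. Whp the matrix $(g_i)$ has norm at most $3\sqrt N$, see [18]. By union bounds, whp all the $\|g_i\|^2$ lie in $[M/2,2M]$ and $\mu\le C\sqrt{\ln N/M}$.

### 3.1. The intermediate regime.

Let $2\le\nu<\nu_c$. Fix $\beta'>\beta$ with $\beta'(a-1)<1$, and put $\bar k=M\rho^{-\beta'}\ge M^c$. Define $u>0$ by $\mathbb P(|\mathcal N(0,1)|>u)=\bar k/N$, so that $u^2\sim2(1+\beta')\ln\rho$.

**Lemma 3.1.** *For fixed $\varepsilon\in(0,1/5)$, whp there is $x\in\{0,\pm u\}^N$ such that*

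$$\|x\|_0\le(1+\varepsilon)\bar k,\qquad\|Hx\|^2\le2u^2\bar k,\qquad\|b-Hx\|^2\le\|b\|^2-(1-5\varepsilon)u^2\bar k.$$

The proof is in Appendix 6.3. Apply Lemma 2.6 to this $x$, with $d_i=x_i^2$, $\eta=1$ and $\tau=\rho^{-1-\beta'/2}$.

The matrix $B=\tau HH^T$ has trace $N\tau=\sqrt{M\bar k}$ and norm at most $C\sqrt{\bar k/M}$. Hence $b^TBb=N\tau+O_P(\sqrt{\bar k})$. Using $(I+B)^{-1}\preceq I-B+B^2$, we get

$$\begin{aligned}\tilde r^T(I+B)^{-1}\tilde r&\le\|\tilde r\|^2-b^TBb+2\|B\|\|b\|\|Hx\|+\|B\|^2\|\tilde r\|^2\\&\le\|b\|^2-N\tau-(1-5\varepsilon)u^2\bar k+O_P(u\bar k).\end{aligned}$$

Now use $\ln v\le v-1$ and $M/\|b\|^2=1+O_P(M^{-1/2})$. The two terms $N\tau$ cancel up to $O_P(\sqrt{\bar k})$. The terms $\sum x_i^2/d_i$, $\sum\ln(1+d_i)$ and $s\ln M$ are $o(\bar k\ln\rho)$. Therefore

$$\hat J\le\bar k\ln\rho\,\Big[(1+\varepsilon)\nu\big(1+\tfrac{\beta'}2\big)-2(1-5\varepsilon)(1+\beta')+o(1)\Big].$$

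Since $\beta'>\beta$, the bracket is negative for small $\varepsilon$. So $\hat J\le-\bar k$ whp.

By (2.9), $-k\Psi(k)\ge\bar k/2$ whp. On the other hand, $\Psi(k)=\frac{4-\nu}2\ln(k/k_*)-C$ gives $-k\Psi(k)\le C\sqrt{kk_*}$. Thus $k\ge ck_*\rho^{-2(\beta'-\beta)}$. As $\beta'$ is arbitrarily close to $\beta$, Theorem 2.3(a) now yields $k=M\rho^{-\beta+o(1)}$.

Since $\hat J\le-\bar k$, the bracket in (2.8) is negative whp. Hence

$$\ln\frac\rho\lambda\le\frac2\nu\big(1+\beta+o(1)\big)\ln\rho=\Big(1+\frac\beta2+o(1)\Big)\ln\rho.$$

By (2.10), $\Delta(w)\ge M\lambda/2\ge M\rho^{-\beta/2+o(1)}$. The error term in (2.6) is negligible because $\beta(a-1)<1$. Together with Theorem 2.3(a), this proves (ii). □

### 3.2. Absence of false atoms.

Let $\nu>\nu_c$. By Theorem 2.3(b) and (2.13), whp

$$k\le Cs,\qquad\lambda\le M^{-1/2+o(1)},\qquad V\le M^{o(1)},\qquad\hat\sigma=1+o(1).$$

*Selected atoms.* We have $\ln(1/t)\ge(a-\frac12-o(1))\ln M$. By (2.5), $w_i\to\infty$ uniformly on $A$. Then (2.3) and (2.5) give

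$$h_i^Tr=o(1),\qquad m_i^2=(1+\nu+o(1))w_i\ge\Big(\frac\nu{\nu_c}-o(1)\Big)\,2\ln N\qquad(i\in A).\tag{3.1}$$

*Other atoms.* Let $i\notin A$. We build a competitor in the variables $(t,w)$. If $t<1/N$, first replace $t$ and all the weights outside $A$ by $c_0/N$. By (2.5) no weight decreases. The penalties in (2.1) increase by at most $c_0$, because $\phi$ is decreasing on $(0,1]$.

Next, in both cases, add $1$ to the $i$-th weight. The total increase of the penalties is at most $\nu\ln N+C$. By monotonicity of $R$ and the Sherman–Morrison formula, $R$ decreases by at least $(h_i^Tr)^2/2$. Optimality gives

$$(h_i^Tr)^2\le2\hat\sigma^2(\nu\ln N+C)\qquad(i\notin A).\tag{3.2}$$

*The estimation error.* Let $\delta=x^0-m\mathbf 1_A$. It is supported on $U=A\cup\operatorname{supp}x^0$, and $|U|\le Cs$. Put $B=\sum_{j\notin A}w_jh_jh_j^T$, so that $\|B\|\le C\lambda$. From $(I+B)r=b+H\delta$ we get

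$$r=b+H\delta-Bb-BH\delta+B^2r.\tag{3.3}$$

Since $\|r\|^2\le R(w)=O_P(M)$, we have $\|B^2r\|=o(1)$. Also $\|BH\delta\|\le C\lambda|U|\|\delta\|_\infty=o(1)\|\delta\|_\infty$.

By union bounds, whp

$$\max_j|h_j^Tb|\le\sqrt{2\ln N},\qquad\max_j|h_j^THH^Tb|\le\|H\|^2\sqrt{2\ln N}.$$

Write $B=tHH^T-t\sum_{j\in A}h_jh_j^T+\sum_{j\notin A}(w_j-t)h_jh_j^T$. The Cauchy–Schwarz inequality then gives

$$\max_i|h_i^TBb|\le\sqrt{2\ln N}\,\big(C\lambda+tk+tV\|H\|\big)=o(1).$$

As $\mu|U|\to0$, the scalar product of (3.3) with $h_i$ gives, uniformly in $i\in U$,

$$\delta_i=h_i^Tr-h_i^Tb+o(1)(1+\|\delta\|_\infty).\tag{3.4}$$

By (3.1) and (3.2), and since $\nu>2$,

$$\|\delta\|_\infty\le\big(\sqrt{2\nu}+\sqrt2+o(1)\big)\sqrt{\ln N}<3\sqrt{\nu\ln N}\quad\text{whp}.$$

An unselected true atom has $\delta_i=x_i^0$, which proves the detection claim. A false atom has $\delta_i=-m_i$, so (3.4) and $h_i^Tr=o(1)$ give $m_i^2\le(1+o(1))\,2\ln N$. This contradicts (3.1), and (iii) is proved. □

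## 4. Application to random dictionaries with heavy tails.

Let $0<\nu<2$ and $L=2\ln\rho$. The function

$$G(\theta)=2\nu\theta-(2+\nu)(1-e^{-\theta})$$

is strictly convex, with minimum at $\theta_*>0$. Put $\kappa_*=1-e^{-\theta_*}=\frac{2-\nu}{2+\nu}$. We show that $\hat J/(M\ln\rho)\to G(\theta_*)$, and that this limit forces the values in point (i).

### 4.1. A lower bound at all scales.

At a minimizer, define

$$\theta=\frac{\Delta(w)}{ML},\qquad\kappa=\frac kM,\qquad\omega_i=\frac{\ln w_i}L\ \ (i\in A),\qquad\Omega=\frac1M\sum_{i\in A}\omega_i.$$

By (2.8) and (2.12), $\Omega\le C$ whp. By (2.10), $-o(1)\le\theta\le C$ whp. Changing $\theta$ by $o(1)$, we may assume $\theta\ge0$.

For $\alpha\ge0$ we have $I+HWH^T\preceq e^{L\alpha}(I+e^{-L\alpha}HWH^T)$. Therefore

$$\Delta(w)\le ML\alpha+\Delta(e^{-L\alpha}w).$$

Apply Lemma 2.4 to $e^{-L\alpha}w$ with $\tau=c_0t$. By (2.5), $u_i=0$ outside $A$, while $u_i\le e^{L(\omega_i-\alpha)}$ on $A$. The first term of the lemma is $O(M)$. Moreover

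$$\sum_{i\in A}\ln(1+L\omega_i)\le2M\ln(1+L)+M\Omega,\qquad2\mathcal E(p)\le L\|p\|_1+CM.$$

Hence, uniformly in $\alpha\ge0$,

$$(\theta-\alpha)^+\le\frac1M\sum_{i\in A}\Big[(\omega_i-\alpha)^++\min\big(1,2e^{L(\omega_i-\alpha)}\big)\Big]+o(1).\tag{4.1}$$

We use (4.1) twice. First integrate it against $e^{-\alpha}\,\mathrm d\alpha$. The left side gives $\theta-1+e^{-\theta}$, and each bracket gives at most $\omega_i+2/L$. Then take $\alpha=0$. We obtain

$$E_1:=\Omega-\theta+1-e^{-\theta}\ge-o(1),\qquad E_2:=\Omega+\kappa-\theta\ge-o(1).\tag{4.2}$$

Keeping only the penalties of $A$ in (2.1), and using $1/t\ge\rho-1$, we find

$$\frac{\hat J}{M\ln\rho}\ge-2\theta+2(1+\nu)\Omega+\nu\kappa-o(1)=G(\theta)+(2+\nu)E_1+\nu E_2-o(1).\tag{4.3}$$

### 4.2. A matching greedy construction.

We run orthogonal matching pursuit on the noise, with a fresh block of atoms at each step. The use of fresh blocks comes from sparse regression codes [17].

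**Lemma 4.1.** *For the random dictionaries of Theorem 2.2, $\hat J\le(G(\theta_*)+o(1))M\ln\rho$.*

*Proof.* Let $k_0=\lfloor\kappa_*M\rfloor$, and take $k_0$ disjoint blocks of $\lfloor\rho\rfloor$ Gaussian vectors $g_i$. Start from $r_0=b$. At step $j$, let $f_j$ maximize $|g_i^Tr_{j-1}|$ in block $j$. Let $r_j$ be the projection of $b$ on the orthogonal complement of $f_1,\dots,f_j$. Let $(e_j)$ be the Gram–Schmidt basis of $(f_j)$, and put $T_{ij}=e_i^Tf_j$.

Conditionally on the past, $f_j$ has three independent orthogonal parts.

- Its coordinates $T_{ij}$, $i<j$, are independent standard Gaussians.
- Its coordinate $\zeta_j$ along $r_{j-1}$ is the largest in modulus of $\lfloor\rho\rfloor$ standard Gaussians.
- The remaining part has squared norm $\chi_j\sim\chi^2_{M-j}$.

These laws do not depend on the past. So all these variables and $\|b\|$ are independent. With $b_j=e_j^Tb$, we have

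$$T_{jj}^2=\zeta_j^2+\chi_j,\qquad b_j=\frac{\|r_{j-1}\|\zeta_j}{T_{jj}},\qquad\|r_j\|^2=\frac{\|r_{j-1}\|^2}{1+\zeta_j^2/\chi_j}.$$

Uniformly in $j\le k_0$, $\chi_j=(1+o(1))(M-j)$ and $\zeta_j^2=o(M)$. Also $\mathbb E\zeta_j^2\sim L$ and $\mathbb E\zeta_j^4=O(L^2)$. Kolmogorov's maximal inequality, applied to the centered sums of $\zeta_j^2/(M-j)$, gives

$$\|r_j\|^2=Me^{-L(\theta_j+o(1))},\qquad\theta_j=-\ln(1-j/M),\tag{4.4}$$

uniformly in $j\le k_0$.

We next control the coefficients in $b-r_{k_0}=\sum_j\xi_jf_j$. They satisfy

$$T_{jj}\xi_j=b_j-\sum_{l>j}T_{jl}\xi_l.$$

Let $\mathbb E'$ denote expectation given $\|b\|$ and all the $\zeta_j,\chi_j$, and put $S_j=\sum_{l\ge j}\mathbb E'\xi_l^2$. The entries $T_{jl}$, $l>j$, are independent of the $\xi_l$, $l>j$. Hence

$$\mathbb E'\xi_j^2=(b_j^2+S_{j+1})/T_{jj}^2.$$

Whp all $T_{jj}^2\ge cM$, so $S_j\le(1+\frac1{cM})S_{j+1}+\frac{b_j^2}{cM}$. Since $\sum_{l\ge j}b_l^2\le\|r_{j-1}\|^2$, iteration gives $S_j\le C\|r_{j-1}\|^2/M$. Therefore

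$$\mathbb E'\xi_j^2\le C(1+\zeta_j^2)\|r_{j-1}\|^2/M^2.\tag{4.5}$$

Give the $j$-th chosen atom the coefficient $x_j=\xi_j\|f_j\|$ and the weight $d_j=e^{L(\theta_*-\theta_j)}\ge1$. Whp all $\|f_j\|^2\le2M$, and $\sum\zeta_j^2=O_P(ML)$. So (4.4), (4.5) and Markov's inequality give

$$\|r_{k_0}\|^2+\sum_jx_j^2/d_j\le Me^{-L(\theta_*+o(1))}.$$

Furthermore,

$$\frac1{ML}\sum_j\ln(1+d_j)\longrightarrow\int_0^{\kappa_*}\big(\theta_*+\ln(1-v)\big)\,\mathrm dv=\theta_*-\kappa_*.$$

Lemma 2.6 with $\tau=1/\rho$ and $\eta=e^{-L\theta_*}$ now yields

$$\frac{\hat J}{M\ln\rho}\le-2\theta_*+2(1+\nu)(\theta_*-\kappa_*)+\nu\kappa_*+o(1)=G(\theta_*)+o(1).\qquad\square$$

Together, (4.2), (4.3) and Lemma 4.1 force $\theta\to\theta_*$, $E_1\to0$ and $E_2\to0$ in probability. Thus $\kappa=E_2-E_1+1-e^{-\theta}\to\kappa_*$, and (2.6) gives $\hat\sigma=\rho^{-\theta_*+o(1)}$. This completes the proof of Theorem 2.2. □

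## 5. Conclusion.

For very sparse signals and random dictionaries of growing redundancy, we have described the global optimum of the unsupervised separable free energy for every $\nu\ne\nu_c$. Learning the two hyperparameters does not compensate for tails that are too heavy. Conversely, any fixed $\nu>4$ exceeds $\nu_c$ for every $a$. Under Hypotheses 1 and 2, this single choice removes the false atoms, detects the strong components and estimates the noise level consistently.

We have not treated the case $\nu=\nu_c$, bounded redundancy, or the regime $\nu<2$ for deterministic dictionaries. The local optima reached by ascent algorithms also remain to be described.

## 6. Appendix.

### 6.1. Proof of Lemma 2.1.

For each set of $M-1$ atoms, fix a unit vector $v$ orthogonal to them. Almost surely $v^Ty\ne0$ for all these finitely many vectors. Take the set carrying the $M-1$ largest weights, and let $w_{(M)}$ be the next weight. Then

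$$R(w)\ge\frac{(v^Ty)^2}{v^T(I+HWH^T)v}\ge\frac{(v^Ty)^2}{N(1+w_{(M)})}.$$

As $N>M$, the function $J-\ln(1+\min_iw_i)-\nu\sum\phi(z_i)$ is bounded below. So the sublevel sets of the continuous function $J$ are compact, and a minimizer exists.

If $t=0$, then all $z_i=1$ and the claims are immediate. Otherwise use the variables $(t,w)$. Stationarity in $t$ gives $\sum z_i=N$. Since $\partial R/\partial w_i=-(h_i^Tr)^2$, stationarity in $w_i$ gives (2.3). Summing (2.3) and using $R=\|r\|^2+\sum w_i(h_i^Tr)^2$, we get

$$\sum_i\frac t{t+z_i}=\sum_i\frac{w_i}{1+w_i}\le M.$$

Hence $k\le2M$. Jensen's inequality gives $Nt/(1+t)\le M$, which completes (2.2).

Inequality (2.4) is trivial if $w_i<t$. If $w_i\ge t$, we vary this weight alone, in the spirit of [7]. Let $R_0$ be the value of $R$ when $w_i$ is set to zero. The Sherman–Morrison formula gives $R_0-R\le(1+w_i)w_i(h_i^Tr)^2$. Replacing $w_i$ by $t$ cannot decrease $J$. Hence, by (2.3),

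$$\nu\phi(z_i)\le M\ln\frac{R_0}R\le\frac{R_0-R}{\hat\sigma^2}\le(1+\nu)(1+w_i).$$

This implies (2.4). □

### 6.2. Proof of Lemma 2.4.

We combine a likelihood ratio bound of the type used in [2] with Maurey's random rounding [12]. The rounding step is also the computation which identifies dropout with a quadratic penalty [19].

*Removing the signal.* Let $n=M-1$, and let $Q$ be an $n\times M$ matrix with orthonormal rows such that $QHx^0=0$. Put $\tilde H=QH$ and $K=\tilde H\tilde H^T$. The columns of $\tilde H$ have norm at most one, and $\vartheta=Qb/\|Qb\|$ is uniform on the sphere.

We have $R(w)=\max_v\{2v^Ty-v^T(I+HWH^T)v\}$. Restricting $v$ to the range of $Q^T$ and using $w_i\le\tau+u_i$, we obtain

$$R(w)\ge\|Qb\|^2\,\vartheta^T\Sigma_{\tau,u}^{-1}\vartheta,\qquad\Sigma_{\tau,u}=I+\tau K+\tilde H\,\mathrm{Diag}(u)\tilde H^T.\tag{6.1}$$

*A bound uniform in $\tau$.* For a fixed vector $d\ge0$, set

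$$\Lambda_{\tau,d}=(\det\Sigma_{\tau,d})^{-1/2}\big(\vartheta^T\Sigma_{\tau,d}^{-1}\vartheta\big)^{-n/2}.$$

By radial integration, this is the density of the direction of a $\mathcal N(0,\Sigma_{\tau,d})$ vector with respect to the uniform law [16]. In particular $\mathbb E\Lambda_{\tau,d}=1$.

Let $\Gamma(\tau)=\tau\operatorname{tr}K-\ln\det(I+\tau K)$. We may assume $K\ne0$ in this step, since otherwise nothing depends on $\tau$. We have $\Gamma(0)=\Gamma'(0)=0$, and $\Gamma''=\operatorname{tr}[((I+\tau K)^{-1}K)^2]$ is positive and decreasing. Thus

$$\Gamma'(\tau)^2=2\int_0^\tau\Gamma'\Gamma''\ge2\Gamma(\tau)\Gamma''(\tau).$$

Radial integration contracts the $L^1$ norm. So $\mathbb E|\partial_\tau\Lambda_{\tau,d}|$ is at most the $L^1$ norm of the derivative of the Gaussian density, hence at most the square root of its Fisher information. As $\Sigma_{\tau,d}\succeq I+\tau K$,

$$\mathbb E|\partial_\tau\Lambda_{\tau,d}|\le\Big(\tfrac12\operatorname{tr}[(\Sigma_{\tau,d}^{-1}K)^2]\Big)^{1/2}\le\sqrt{\Gamma''/2}\le\frac{\Gamma'}{2\sqrt\Gamma}.$$

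Put $Z_d=\sup_{\tau\ge0}\Lambda_{\tau,d}e^{-\Gamma(\tau)/4}$. We bound this supremum through the derivative in $\tau$, as is classical for nuisance parameters [6]. Since $\Gamma$ is increasing,

$$\mathbb EZ_d\le1+\int_0^\infty\frac{\Gamma'}{2\sqrt\Gamma}e^{-\Gamma/4}\,\mathrm d\tau\le1+\sqrt\pi.$$

Furthermore $\operatorname{tr}K\le N$, $\ln\det(I+\tau K)\le M\ln(1+\rho\tau)$, and $\det\Sigma_{\tau,d}\le\det(I+\tau K)\prod_i(1+d_i)$. Hence, for all $\tau\ge0$,

$$-n\ln\big(\vartheta^T\Sigma_{\tau,d}^{-1}\vartheta\big)\le\frac M2\big(\rho\tau+\ln(1+\rho\tau)\big)+\sum_i\ln(1+d_i)+2\ln Z_d.\tag{6.2}$$

Now consider the vectors $d$ whose nonzero entries are $d_i=e^{j_i}$, with integers $j_i\ge1$. If $S$ is the support of $d$, put

$$\Pi(d)=2^{-|S|-1}\binom N{|S|}^{-1}\prod_{i\in S}\frac1{j_i(j_i+1)}.$$

These weights sum to at most one. So $Z=\sum_d\Pi(d)Z_d$ satisfies $\mathbb EZ\le3$.

*Random rounding.* Fix $b$, $w$ and $\tau$. When $u_i>0$, let $j_i=\max(1,\lceil\ln u_i\rceil)$. Draw independent Bernoulli variables $\xi_i$ with means $p_i$, and set $d_i=\xi_ie^{j_i}$, with $d_i=0$ if $u_i=0$. Writing $\|v\|_\tau^2=v^T(I+\tau K)^{-1}v$, we have

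$$\vartheta^T\Sigma_{\tau,u}^{-1}\vartheta=\min_x\Big\{\|\vartheta-\tilde Hx\|_\tau^2+\sum_ix_i^2/u_i\Big\}.$$

Let $x$ be the minimizer, and use $(x_i\xi_i/p_i)_i$ as a competitor in the same problem for $d$. Its expected cost is at most

$$\|\vartheta-\tilde Hx\|_\tau^2+\sum_ix_i^2\Big(\frac1{p_i}-1+\frac{e^{-j_i}}{p_i}\Big).$$

The last factor is at most $1/u_i$, both when $p_i=2u_i$ and when $p_i=1$. Therefore

$$\mathbb E_\xi\,\vartheta^T\Sigma_{\tau,d}^{-1}\vartheta\le\vartheta^T\Sigma_{\tau,u}^{-1}\vartheta.$$

By Jensen's inequality, $-n\ln(\vartheta^T\Sigma_{\tau,u}^{-1}\vartheta)$ is at most the $\xi$-expectation of the right side of (6.2).

Let $P$ be the law of $d$. Jensen's inequality also gives $\mathbb E_\xi\ln Z_d\le\ln Z+\mathbb E_\xi\ln(P(d)/\Pi(d))$. We have

$$\mathbb E_\xi\ln P(d)\le\sum_ip_i\ln p_i,\qquad\mathbb E_\xi\ln\binom N{|S|}\le\|p\|_1\ln\frac{eN}{\|p\|_1}.$$

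Since $j_i\le1+\ln^+u_i$, it follows that

$$\mathbb E_\xi\ln Z_d\le\ln(2Z)+\sum_ip_i\ln\frac{4eNp_i}{\|p\|_1}+2\sum_i\ln(1+\ln^+u_i).$$

Finally, $\mathbb E_\xi\ln(1+d_i)\le2p_i+\ln^+u_i$ and $4e^2\le30$. With (6.1), this proves the lemma for

$$\Xi=2\ln^+(2Z)+M\ln\big(\|b\|^2/\|Qb\|^2\big).$$

This variable is $O_P(1)$ and does not depend on $w$ or $\tau$. □

### 6.3. Proof of Lemma 3.1.

Put $p=\bar k/N$ and $\xi_i=\operatorname{sign}(h_i^Tb)\mathbf 1_{\{|h_i^Tb|>u\}}$. Let $P_g$ be the probability that two standard Gaussians with correlation $g$ both exceed $u$. Plackett's identity [13] states that

$$\frac{\mathrm dP_g}{\mathrm dg}=\frac{e^{-u^2/(1+g)}}{2\pi\sqrt{1-g^2}}.$$

Since $\mu u^2=O(1)$, for $|g|\le\mu$ we get

$$P_g=\frac{p^2}4+\frac{e^{-u^2}}{2\pi}\big(g+O(g^2u^2)\big).$$

Moreover $e^{-u^2}\le Cu^2p^2$. For $i\ne j$ and $g=h_i^Th_j$, it follows that

$$|\mathbb E\xi_i\xi_j|=2|P_g-P_{-g}|\le C|g|u^2p^2,$$

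$$|\operatorname{Cov}(\xi_i^2,\xi_j^2)|=|2P_g+2P_{-g}-p^2|\le Cg^2u^4p^2.$$

Now $\sum_{i,j}(h_i^Th_j)^2\le CN\rho$, and $N\rho\,u^4p^2=\bar ku^4\rho^{-\beta'}=o(\bar k)$. Therefore $\mathbb E\|H\xi\|^2=(1+o(1))\bar k$, and $\|\xi\|_0/\bar k\to1$ in probability.

Let $\mathcal X$ be the set of $v\in\{0,\pm1\}^N$ for which $\|v\|_0$ and $\|Hv\|^2$ are both at most $(1+\varepsilon)\bar k$. Put $X=\max_{v\in\mathcal X}b^THv$. By Markov's inequality, $\xi\in\mathcal X$ with probability at least $\varepsilon/(1+\varepsilon)-o(1)$. As $b^TH\xi\ge u\|\xi\|_0$, the probability that $X\ge(1-\varepsilon)u\bar k$ stays bounded away from zero.

The function $X$ is $\sqrt{2\bar k}$-Lipschitz in $b$, so the Gaussian Poincaré inequality gives $\operatorname{Var}X\le2\bar k$. Hence $X\ge(1-2\varepsilon)u\bar k$ whp. If $v$ attains this maximum, then $x=uv$ has the required properties. □

### 6.4. Proof of Remark 1.

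With a full covariance, the reduction of Section 2.1 gives (2.1) with $\ln\det(I+HWH^T)$ in place of $\sum\ln(1+w_i)$. Suppose that $HH^T=\rho I$ and that $(t,w)$ is a critical point with $t>0$. As before, $\sum z_i=N$.

Along the path $w_i(\varepsilon)=(1+\varepsilon)w_i+\varepsilon/\rho$, the matrix $I+HWH^T$ is multiplied by $1+\varepsilon$. So $M\ln R+\ln\det(I+HWH^T)$ is constant, and stationarity gives

$$0=\sum_i(1-z_i)(1+z_i/\lambda)=-\frac1\lambda\sum_i(z_i-1)^2.$$

Thus all $w_i=t$. Stationarity in $w_1$ then reads $(h_1^Ty)^2=\|y\|^2/M$, an event of probability zero.

Finally, the best value at $t=0$ equals the value at every point with $t>0$ and all $z_i=1$. Almost surely these points are not critical. So this value is not minimal either. □
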